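# Sharp first passage error of the optimal Gauss-Markov approximation for a process with bounded stochastic drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear stochastic differential equation with bounded damping and a bounded stochastic drift independent of the noise. On a finite horizon, we compare the first passage time of its solution through a constant threshold with that of its optimal mean square Ornstein-Uhlenbeck approximation. For every such drift, the $L^q$ distance between the two distribution functions is comparable, from above and from below, to an explicit functional of the covariance. If the mean square cost is at most $\varepsilon$, the worst error as $\varepsilon\to0$ has exact order $\varepsilon^{3/4}$ in Wasserstein distance, $\varepsilon^{2/3}$ in Kolmogorov distance and $\varepsilon^{1/2}$ in total variation. No approximation determined by one-dimensional marginals has a better worst-case order. The fourth-power cost gives only $\varepsilon^{1/3}$ in the first two distances. Finally, we apply the estimates to a neuron receiving bounded shot noise.

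## 1. Introduction

Linear stochastic differential equations are a standard description of systems subject to both background noise and a random input. We consider

$$dX(t)=[a(t)X(t)+z(t)]\,dt+\sigma\,dW(t),\qquad X(0)=x_0,\tag{1}$$

where $z$ is independent of the Brownian motion $W$. In neuronal modeling $X$ is a membrane potential, $z$ is the synaptic input, and the neuron fires when $X$ reaches a threshold.

Ascione, D'Onofrio, Kostal and Pirozzi [1] replace $z$ by the deterministic function that minimizes an integral cost (see [2] for multiplicative noise). The resulting process is Gauss-Markov, so its first passage law can be computed from integral equations. Using this law in place of the true one is a stated motivation of [1], but the error estimates there concern only the distance between the trajectories. We ask how much a small cost says about the first passage law, and whether another cost could do better.

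For bounded $a$ and $z$, a constant threshold and a finite horizon, we answer both questions up to constants. First, we determine the $L^q$ error of the quadratic-cost approximation for each individual drift. It is governed by a weighted $H^{1/4}$ energy of the fluctuations and vanishes only for deterministic drifts. Second, we find the sharp exponents relating the error to the cost. The lower bounds come from pairs of drifts that no cost functional of [1] can distinguish. Hence no choice of running or final cost improves the exponents.

The closest earlier results concern deterministic perturbations of a boundary. For a mean square cost $\varepsilon$, the uniform-norm estimate of Borovkov and Novikov [3] gives, by interpolation, a Kolmogorov error $O(\varepsilon^{1/3})$. Taylor expansions of crossing probabilities appear in [4], and the first derivative is computed in [5, 6]. Liang [7] obtains expansions of all orders, with remainders in the Cameron-Martin norm. After averaging, these give an error $O(\int_0^T\operatorname{Var}z(t)\,dt)$, which need not tend to zero with the cost. Our main tool is a representation of the second derivative through squared increments, with two-sided bounds that depend only on the Lipschitz constant of the boundary.

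The sections are arranged in this way:

- Section 2 introduces the approximations and the distances.
- Section 3 states the main results, proves the two-sided estimate and the upper bounds, and treats higher power costs.
- Section 4 constructs the extremal drifts and discusses unbounded ones.
- Section 5 contains the neuronal application, and Section 6 some closing comments.

## 2. The linear equation and the first passage problem

### 2.1. The linear equation

Fix $T,\sigma,K>0$, $a\in L^\infty(0,T)$ and a threshold $S>x_0$. Put $b=S-x_0$ and $A(t)=\int_0^ta$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on these data.

Let $\mathcal Z$ be the class of jointly measurable processes $z$, independent of $W$, with $|z|\le K$. It contains the deterministic functions bounded by $K$. The solution of (1) is $X=Y+Z$, where

$$Y(t)=e^{A(t)}\Big(x_0+\sigma\int_0^te^{-A}\,dW\Big),\qquad Z=e^AU,\qquad U(t)=\int_0^te^{-A(s)}z(s)\,ds .$$

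Its first passage distribution function is

$$G_z(t)=\mathbb P\Big(\max_{s\le t}X(s)\ge S\Big),\qquad t\in[0,T].$$

### 2.2. The class of marginal rules

For deterministic $f$, let $X^f=Y+F$ with $F(t)=e^{A(t)}\int_0^te^{-A}f$. The functionals minimized in [1] are

$$\mathcal J[F]=\mathbb E\Big[\int_0^TJ(t,Z(t),F(t))\,dt+\Phi(Z(T),F(T))\Big],\qquad J,\Phi\ge0 .\tag{2}$$

We write $f_p$ for the optimal drift when $J(t,y,x)=|y-x|^p$ and $\Phi=0$. In particular $f_2=\mathbb Ez$, and its cost is

$$\mathcal V(z)=\int_0^T\operatorname{Var}Z(t)\,dt .$$

**Definition 2.1.** A *marginal rule* assigns to each $z\in\mathcal Z$ a measurable function $\widehat G_z$ on $[0,T]$ that depends only on the laws of the individual variables $Z(t)$, $t\in[0,T]$.

By Tonelli's theorem, (2) depends only on these laws. So any choice of $J$ and $\Phi$, with any fixed way of selecting a minimizer or near-minimizer $f$, gives the marginal rule $\widehat G_z=G_f$.

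### 2.3. The first passage error

Set $\Delta_z=G_z-G_{\mathbb Ez}$. We measure it in the norms $\|\cdot\|_q$ of $L^q(0,T)$, $1\le q\le\infty$, and by its total variation $\|\cdot\|_{\rm TV}$ on $[0,T]$. For the passage times truncated at $T$, the cases $q=1$ and $q=\infty$ are the Wasserstein and Kolmogorov distances. The norm $\|\cdot\|_{\rm TV}$ is their total variation distance up to a factor $2$.

Define

$$r(t)=\sigma^2\int_0^te^{-2A},\qquad \omega(y)=y^{-3/2}e^{-b^2/(2y)},\qquad Iw(t)=\int_0^t\frac{w(u)}{\sqrt{t-u}}\,du .$$

The error will be described by $\mathcal E_z=I\Gamma_z$, where

$$\Gamma_z(u)=\frac{\omega(r(u))}{u}\operatorname{Var}U(u)+\int_0^u\frac{\operatorname{Var}[U(u)-U(s)]}{(u-s)^{3/2}}\,\omega(r(s))\,ds .$$

The function $\Gamma_z$ is bounded, so $\mathcal E_z$ is continuous.

## 3. Two-sided estimates and optimal rates

### 3.1. The main results

**Theorem 3.1.** *There is $t_0\in(0,T]$ such that the following hold for every $z\in\mathcal Z$.*

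*(i) $|\Delta_z|\le C\mathcal E_z$ on $[0,T]$, and $\Delta_z\ge c\,\mathcal E_z$ on $[0,t_0]$.*

*(ii) For all $t\in(0,T]$ and $q\in[1,\infty]$,*

$$c\|\mathcal E_z\|_{L^q(0,t)}\le\|\Delta_z^+\|_{L^q(0,t)}\le\|\Delta_z\|_{L^q(0,t)}\le C\|\mathcal E_z\|_{L^q(0,t)} .$$

In particular,

$$\|\Delta_z^+\|_\infty\ge c\int_0^T\omega(r(u))\operatorname{Var}Z(u)\,du .$$

So $G_z=G_{\mathbb Ez}$, or even $G_z\le G_{\mathbb Ez}$, forces $z=\mathbb Ez$ almost everywhere, almost surely.

Now put

$$\gamma(q)=\min\Big\{\frac34,\ \frac23+\frac1{3q}\Big\}\quad(1\le q\le\infty),\qquad\gamma({\rm TV})=\frac12 .$$

**Theorem 3.2.** *Let $q\in[1,\infty]\cup\{{\rm TV}\}$.*

*(i) Every $z\in\mathcal Z$ satisfies $\|\Delta_z\|_q\le C\,\mathcal V(z)^{\gamma(q)}$.*

*(ii) For all sufficiently small $\varepsilon>0$ there are positive drifts $z_0,z_1\in\mathcal Z$ such that $Z_0(t)$ and $Z_1(t)$ have the same law for every $t$, and*

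$$\mathcal V(z_0)=\mathcal V(z_1)\le\varepsilon,\qquad\|G_{z_1}-G_{z_0}\|_q\ge c\,\varepsilon^{\gamma(q)} .$$

*Consequently, for small $\varepsilon$,*

$$\inf_{\text{marginal rules}}\ \sup_{z\in\mathcal Z,\ \mathcal V(z)\le\varepsilon}\|G_z-\widehat G_z\|_q\asymp\varepsilon^{\gamma(q)},$$

*and the quadratic cost attains this order.*

The last assertion follows from (i), (ii) and the triangle inequality, since a marginal rule has $\widehat G_{z_0}=\widehat G_{z_1}$. The rest is proved in four steps.

- In Subsection 3.2 we change the clock and bound the first passage densities.
- In Subsection 3.3 we compute the second variation of the first passage law.
- In Subsections 3.4 and 3.5 we deduce Theorem 3.1 and Theorem 3.2(i).
- In Section 4 we construct the drifts of Theorem 3.2(ii).

### 3.2. Reduction to Brownian motion

We have $e^{-A(t)}(S-X(t))=D(r(t))$, where, for a standard Brownian motion $B$ independent of $z$,

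$$D(y)=b+\int_0^y\mu+B(y),\qquad\mu(r(t))=-\sigma^{-2}e^{A(t)}\big(a(t)S+z(t)\big).$$

Thus $|\mu|\le L$ for a constant $L$. Put $h(y)=\int_0^y(\mu-\mathbb E\mu)$, so that $h(r(t))=\mathbb EU(t)-U(t)$.

The map $r$ is bi-Lipschitz, so the change of clock alters all quantities in the theorems by bounded factors. In Subsections 3.2–3.5 and 4.1–4.3 we use the new clock and write $T$ for $r(T)$. We may then take $\mathcal V=\mathbb E\|h\|_2^2$ and $\Gamma=\mathbb E[N_h+Q_h]$, where

$$N_h(u)=\frac{\omega(u)}uh(u)^2,\qquad Q_h(u)=\int_0^u\frac{(h(u)-h(s))^2}{(u-s)^{3/2}}\,\omega(s)\,ds .$$

For deterministic $\mu$, let $G^\mu$ be the distribution function of the first zero $\tau$ of $D$. By independence, $\Delta=\mathbb EG^\mu-G^{\mathbb E\mu}$.

It suffices to prove our inequalities for drifts that are smooth on $[0,\infty)$. Indeed, extend $\mu$ by zero and mollify it. This preserves the bound $L$ and commutes with expectation. The functions $h,N_h,Q_h$ converge boundedly. The laws also converge, since the Cameron-Martin formula and Pinsker's inequality give $\|G^\mu-G^{\tilde\mu}\|_{\rm TV}\le\|\mu-\tilde\mu\|_2$.

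Write $\mathbb P_{s,x}$ for the law of $D$ started from $x$ at time $s$, and set

$$g(y,x)=x(2\pi y^3)^{-1/2}e^{-x^2/(2y)} .$$

**Lemma 3.3.** *Let $\mu$ be deterministic and smooth, with $|\mu|\le L$. For $0<x\le b+1$ and $0<t-s\le2T$, the density of $\tau$ under $\mathbb P_{s,x}$ is*

$$\rho_{s,x}(t)=g(t-s,x)\,\Pi_{s,x}(t),\qquad\text{where}\quad\Pi_{s,x}(t)\asymp1,\quad|\partial_x\log\Pi_{s,x}(t)|\le L .$$

*Moreover, for $0<y\le T$,*

$$c\,xy^{-1/2}e^{-x^2/(2y)}\le\mathbb P_{s,x}(\tau>s+y)\le Cxy^{-1/2}.\tag{3}$$

*Proof.* We may take $s=0$. Brownian motion started at $x$ and conditioned to first reach zero at time $t$ is a three-dimensional Bessel bridge $R^x$. This bridge is the strong solution of

$$dR_u=\Big(\frac1{R_u}-\frac{R_u}{t-u}\Big)du+dB_u,\qquad R_0=x,$$

and has the law of the norm of a Brownian bridge in $\mathbb R^3$ from $(x,0,0)$ to the origin. (See [8, Chapters VII and XI]; such representations of passage densities are used in [9].) Girsanov's theorem gives

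$$\Pi_{0,x}(t)=\mathbb E\exp\Big(\int_0^t\mu\,dR^x-\frac12\int_0^t\mu^2\Big).$$

Let $\Xi=\int_0^tR_u(t-u)^{-1}du$. Since $R_t=0$, we have $\int_0^tR_u^{-1}du=\Xi-x-B_t$. Hence

$$\Big|\int_0^t\mu\,dR\Big|\le\Big|\int_0^t\mu\,dB\Big|+L(2\Xi+|B_t|).$$

The bridge representation gives $\|R_u\|_{L^j(\mathbb P)}\le x(t-u)/t+C\sqrt{j(t-u)}$ for $j\ge1$. Therefore $\|\int_0^t\mu\,dR\|_{L^j(\mathbb P)}\le C\sqrt j$. The exponential series now bounds $\Pi$ from above, and Jensen's inequality bounds it from below.

Drive $R^x$ and $R^{x'}$ by the same Brownian motion. Subtracting their equations gives

$$R^{x'}_u-R^x_u=(x'-x)\Big(1-\frac ut\Big)\exp\Big(-\int_0^u\frac{dy}{R^x_yR^{x'}_y}\Big).$$

This function of $u$ is monotone, with total variation $|x'-x|$. So $|\int_0^t\mu\,d(R^{x'}-R^x)|\le L|x'-x|$, and $\log\Pi$ is $L$-Lipschitz in $x$. After an integration by parts, the same formula shows that $(x'-x)^{-1}\int_0^t\mu\,d(R^{x'}-R^x)$ converges as $x'\to x$. Dominated convergence then shows that $\Pi$ is differentiable in $x$.

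For the lower bound in (3), integrate the density over $(y,2y)$. For the upper bound, compare with the constant drift $L$. With $\mathsf N$ the standard normal distribution function, its survival probability is

$$\mathsf N\Big(\frac{Ly+x}{\sqrt y}\Big)-e^{-2Lx}\,\mathsf N\Big(\frac{Ly-x}{\sqrt y}\Big)\le\frac{2x}{\sqrt{2\pi y}}+2Lx .\qquad\square$$

By the lemma, the quantities

$$\rho=\rho_{0,b},\qquad n(s,t)=\lim_{x\downarrow0}\frac{\rho_{s,x}(t)}x,\qquad\vartheta(t)=-\partial_x\log\rho_{0,x}(t)\big|_{x=b}$$

exist. Uniformly in $\mu$, they satisfy

$$\rho\asymp\omega,\qquad n(s,t)\asymp(t-s)^{-3/2},\qquad\Big|\vartheta(t)-\frac bt+\frac1b\Big|\le L .\tag{4}$$

### 3.3. The second variation

Let $\mathcal C$ be the space of smooth functions on $[0,T]$ that vanish near $T$, extended by zero to $(T,\infty]$. For $\mu$ as in Lemma 3.3 and $\varphi\in\mathcal C$, put

$$P\varphi(s,x)=\mathbb E_{s,x}\varphi(\tau),\qquad\mathcal L=\partial_s+\tfrac12\partial_x^2+\mu(s)\partial_x .$$

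Consider the problem $\mathcal Lw=0$, $w(T,\cdot)=0$, $w(\cdot,0)=\varphi$ on $[0,T]\times[0,\infty)$. Its data are smooth and compatible to all orders. It therefore has a smooth solution, bounded together with each derivative [10, Chapter IV, Theorem 5.2]. By Itô's formula this solution is $P\varphi$.

Define $\Lambda\varphi=\partial_xP\varphi(\cdot,0)\in\mathcal C$. Since $\partial_x$ commutes with $\mathcal L$, Itô's formula also gives

$$\partial_xP\varphi=P\Lambda\varphi .\tag{5}$$

We write

$$v(s)=-\Lambda\varphi(s)=\lim_{x\downarrow0}x^{-1}\,\mathbb E_{s,x}[\varphi(s)-\varphi(\tau)].\tag{6}$$

**Lemma 3.4.** *Let $h$ be deterministic and smooth, with $h(0)=0$. As $\lambda\to0$,*

$$\int\varphi\,dG^{\mu+\lambda h'}=\int\varphi\,dG^\mu-\lambda\int_0^Tv\rho h+\frac{\lambda^2}2\int_0^TvH+O(\lambda^3),$$

*where*

$$H(u)=\vartheta(u)\rho(u)h(u)^2+\int_0^u(h(u)-h(s))^2\rho(s)\,n(s,u)\,ds .$$

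The linear term is the known first variation [5, 6], and [7] gives other representations of the quadratic term.

*Proof.* Put $\chi=\frac12h^2\Lambda v-h\Lambda(hv)\in\mathcal C$ and

$$w_0=P\varphi,\qquad w_1=hPv-P(hv),\qquad w_2=P\chi+hP\Lambda(hv)-\tfrac12h^2P\Lambda v .$$

Both $w_1$ and $w_2$ vanish at $x=0$ and at $s=T$. By (5),

$$\mathcal Lw_1=-h'\partial_xw_0,\qquad\mathcal Lw_2=-h'\partial_xw_1 .$$

So $w=w_0+\lambda w_1+\lambda^2w_2$ satisfies $(\mathcal L+\lambda h'\partial_x)w=\lambda^3h'\partial_xw_2$. Itô's formula for the perturbed process, stopped at $\tau\wedge T$, gives

$$\int\varphi\,dG^{\mu+\lambda h'}=w(0,b)+O(\lambda^3).$$

Since $h(0)=0$, we have $w_1(0,b)=-\int v\rho h$ and $w_2(0,b)=\int\rho\chi$.

For fixed $s$, expanding the square shows that

$$2\chi(s)=\Lambda\big[(h-h(s))^2v\big](s)-\Lambda(h^2v)(s).$$

The function in brackets vanishes to second order at $s$. By Lemma 3.3 and dominated convergence, the first term is $\int_s^T(h(u)-h(s))^2v(u)n(s,u)\,du$. For the second, (5) gives

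$$\int_0^T\rho\,\Lambda(h^2v)=\partial_xP(h^2v)(0,b)=-\int_0^T\vartheta\rho h^2v .$$

Fubini's theorem now yields $2\int\rho\chi=\int vH$. $\square$

Return to a random smooth drift $\mu=\mathbb E\mu+h'$. For $\lambda\in[0,1]$, let $v_\lambda,H_\lambda$ correspond to the base drift $\mathbb E\mu+\lambda h'$, which is bounded by $L$. The map $\lambda\mapsto\int\varphi\,dG^{\mathbb E\mu+\lambda h'}$ is smooth by the Cameron-Martin formula. Apply Taylor's formula and take expectations. The linear term disappears because $\mathbb Eh=0$, leaving

$$\int\varphi\,d\Delta=\mathbb E\int_0^1(1-\lambda)\int_0^Tv_\lambda H_\lambda\,du\,d\lambda .\tag{7}$$

Set $t_0=\min\{T,\ b^2/(2+2Lb)\}$. By (4), $\vartheta(u)\ge b/(2u)$ for $u\le t_0$, and

$$|H_\lambda|\le C(N_h+Q_h),\qquad H_\lambda\ge c(N_h+Q_h)-Ch^2\mathbf 1_{(t_0,T]} .\tag{8}$$

### 3.4. Proof of Theorem 3.1

Take $\varphi(s)=\int_s^T\kappa$ with $0\le\kappa\in C_c^\infty(0,T)$. Then $\int\varphi\,d\Delta=\int\kappa\Delta$ and

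$$\mathbb E_{s,x}[\varphi(s)-\varphi(\tau)]=\int_s^T\kappa(t)\,\mathbb P_{s,x}(\tau>t)\,dt .$$

From (3) and (6),

$$v_\lambda(s)\asymp\int_s^T\kappa(t)(t-s)^{-1/2}dt .\tag{9}$$

Insert (8) and (9) in (7). Since $\kappa$ is arbitrary and the functions below are continuous, we obtain

$$|\Delta|\le C\mathcal E,\qquad\Delta\ge c\,\mathcal E-C\,I\big(\mathbb Eh^2\,\mathbf 1_{(t_0,T]}\big).\tag{10}$$

This proves (i) and the upper bound in (ii).

It remains to absorb the negative term. Let $u>t_0$ and $0<y\le t_0/2$. Since $\omega\asymp1$ on $[t_0/2,T]$,

$$h(u)^2\le\frac2y\int_{u-y}^u\big[(h(u)-h(s))^2+h(s)^2\big]ds\le Cy^{1/2}Q_h(u)+\frac Cy\int_0^uN_h .$$

The operator $I$ commutes with integration from $0$. Hence the subtracted term in (10), at time $t$, is at most $Cy^{1/2}\mathcal E(t)+Cy^{-1}\int_0^t\mathcal E$. Fixing $y$ small enough gives

$$\mathcal E(t)\le C\Delta^+(t)+C\int_0^t\mathcal E .$$

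By Gronwall's lemma, $\mathcal E(t)\le C\Delta^+(t)+C\int_0^t\Delta^+$. Taking $L^q$ norms on an initial interval proves (ii). $\square$

### 3.5. Proof of Theorem 3.2(i)

*The $L^q$ norms.* We use Hedberg's method of splitting an integral and bounding it by a maximal function [11]. Extend $h$ by zero to negative times, and put

$$h^*(u)=\Big(\sup_{y>0}\frac1y\int_{u-y}^u|h|^{7/4}\Big)^{4/7}\ge|h(u)| .$$

The function $h$ is $2L$-Lipschitz and $\omega$ is bounded. So for every $\ell>0$,

$$Q_h(u)\le C\ell^{3/2}+C\int_\ell^\infty|h(u)-h(u-y)|^{7/4}y^{-5/4}dy\le C\ell^{3/2}+Ch^*(u)^{7/4}\ell^{-1/4},$$

where the last step sums over dyadic intervals. Optimizing in $\ell$ gives $Q_h\le C(h^*)^{3/2}$. The same bound holds for $N_h$, because $h$ and $\omega(u)/u$ are bounded.

The maximal theorem in $L^{8/7}$ gives $\|h^*\|_2\le C\|h\|_2$. Also $\|h^*\|_\infty^3\le\|h\|_\infty^3\le6L\|h\|_2^2$. By Minkowski's and Jensen's inequalities,

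$$\|\Gamma\|_{4/3}\le C\mathcal V^{3/4},\qquad\|\Gamma\|_\infty\le C\mathcal V^{1/2}.$$

By the Hardy-Littlewood-Sobolev inequality, $I$ maps $L^{4/3}$ boundedly into $L^4$. Thus $\|\mathcal E\|_q\le C\mathcal V^{3/4}$ for $q\le4$. Splitting the kernel of $I$ at $\ell$ and using Hölder's inequality gives

$$\|\mathcal E\|_\infty\le2\ell^{1/2}\|\Gamma\|_\infty+\ell^{-1/4}\|\Gamma\|_{4/3}.$$

For $\ell=\mathcal V^{1/3}$ this is at most $C\mathcal V^{2/3}$. For $q>4$, the inequality $\|\mathcal E\|_q\le\|\mathcal E\|_4^{4/q}\|\mathcal E\|_\infty^{1-4/q}$ gives the exponent $\frac23+\frac1{3q}$. We conclude by Theorem 3.1.

*Total variation.* Let $b_\mu(t)=b+\int_0^t\mu$. For a $C^1$ boundary with positive initial value, the first passage density solves the classical equation [12]

$$\rho^\mu(t)+\mathcal K_\mu\rho^\mu(t)=g(t,b_\mu(t)),\qquad\mathcal K_\mu w(t)=\int_0^tg\big(t-s,b_\mu(t)-b_\mu(s)\big)w(s)\,ds .$$

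The kernel is at most $L(t-s)^{-1/2}$ in absolute value. The Neumann series therefore bounds $(1+\mathcal K_\mu)^{-1}$ on $L^1$ and $L^2$, uniformly in $\mu$.

Write $\bar\mu=\mathbb E\mu$, $d=\rho^\mu-\rho^{\bar\mu}$ and $\mathcal D=\mathcal K_\mu-\mathcal K_{\bar\mu}$. Then

$$(1+\mathcal K_{\bar\mu})d=g(\cdot,b_{\bar\mu}+h)-g(\cdot,b_{\bar\mu})-\mathcal D\rho^\mu .\tag{11}$$

For $0<y\le T$, direct differentiation shows that $|\partial_xg(y,x)|+|\partial_x^2g(y,x)|$ is at most $Cy^{-3/2}$ when $|x|\le Ly$, and at most $C$ when $|x-b|\le Ly$. So the kernel of $\mathcal D$ is bounded by $C|h(t)-h(s)|(t-s)^{-3/2}$. After its part linear in $h$ is removed, it is bounded by $C(h(t)-h(s))^2(t-s)^{-3/2}$.

The modulus $\varpi(y)=\|h(\cdot+y)-h\|_{L^2(0,T-y)}$ is at most $C\min\{y,\|h\|_2\}$. Hence

$$\int_0^T\varpi(y)y^{-3/2}dy\le C\|h\|_2^{1/2},\qquad\int_0^T\varpi(y)^2y^{-3/2}dy\le C\|h\|_2^{3/2}.$$

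By the first estimate, $\mathcal D$ has norm at most $C\|h\|_2^{1/2}$ from $L^\infty$ to $L^2$ (Minkowski) and from $L^2$ to $L^1$ (Cauchy-Schwarz). Since $\rho^\mu$ and $h$ are bounded, (11) gives $\|d\|_2\le C\|h\|_2^{1/2}$.

Now write $\mathcal D\rho^\mu=\mathcal D\rho^{\bar\mu}+\mathcal Dd$ in (11) and take expectations. The terms linear in $h$ vanish, and

$$\|\Delta\|_{\rm TV}=\|\mathbb Ed\|_1\le C\,\mathbb E\big[\|h\|_2^2+\|h\|_2^{3/2}+\|h\|_2^{1/2}\|d\|_2\big]\le C\mathcal V^{1/2}.\qquad\square$$

### 3.6. Higher power costs

We return to the original clock. For deterministic $f,\tilde f\in\mathcal Z$, integrate the first variation of Lemma 3.4 along the segment joining them. With (4) and (9), this gives

$$|G_f-G_{\tilde f}|\le C\,I|F-\tilde F|,\qquad G_f-G_{\tilde f}\ge c\,I\big[(\omega\circ r)(F-\tilde F)\big]\quad\text{if }F\ge\tilde F.\tag{12}$$

**Proposition 3.5.** *Let $p>2$, $\alpha=\max\{2,p-1\}$ and $q\in[1,\infty]$, with $q<\infty$ if $p\le3$. For every $z\in\mathcal Z$ the optimal drift $f_p$ exists and belongs to $\mathcal Z$. For small $\varepsilon$,*

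$$\sup_{z\in\mathcal Z,\ \mathcal V(z)\le\varepsilon}\|G_z-G_{f_p}\|_q\asymp\varepsilon^{1/\alpha},$$

*with constants that also depend on $p$ and $q$.*

*Proof.* For a bounded random variable $\xi$, let $m_p(\xi)$ be the minimizer of $x\mapsto\mathbb E|\xi-x|^p$. It is the unique root of

$$\mathbb E(x-\xi)_+^{p-1}=\mathbb E(\xi-x)_+^{p-1}.$$

So $m_p$ is monotone in $\xi$ and commutes with translations and positive dilations. It follows that $|m_p(U(t))-m_p(U(s))|\le K\int_s^te^{-A}$ for $s\le t$. The pointwise minimizer $F_p=e^Am_p(U)$ therefore comes from a drift with $|f_p|\le K$.

If $\mathbb E\xi=0$ and $x=m_p(\xi)\ge0$, Jensen's inequality and the root equation give $x^{p-1}\le\mathbb E|\xi|^{p-1}$. The case $x<0$ is symmetric. Since $Z$ is bounded,

$$|F_p-F_2|^\alpha\le\mathbb E|Z-\mathbb EZ|^\alpha\le C\operatorname{Var}Z .$$

For the stated $q$, Young's inequality shows that $I$ maps $L^\alpha$ boundedly into $L^q$. By (12), $\|G_{f_p}-G_{f_2}\|_q\le C\varepsilon^{1/\alpha}$.

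Conversely, take $z\equiv\delta\xi$ with $\xi$ Bernoulli of parameter $w<1/2$. Then $\mathcal V(z)\asymp\delta^2w$ and

$$m_p(\xi)=\frac{w^{1/(p-1)}}{w^{1/(p-1)}+(1-w)^{1/(p-1)}}>w .$$

By (12), $\|G_{f_p}-G_{f_2}\|_q\ge c\,\delta\,(m_p(\xi)-w)$. The choice $w=1/3$, $\delta\asymp\varepsilon^{1/2}$ gives the order $\varepsilon^{1/2}$. The choice $\delta=K$, $w\asymp\varepsilon$ gives $\varepsilon^{1/(p-1)}$.

Finally, $\|G_z-G_{f_2}\|_q\le C\varepsilon^{2/3}=o(\varepsilon^{1/\alpha})$ by Theorem 3.2(i). $\square$

For $p=4$, the second cost examined numerically in [1], the worst-case order is thus $\varepsilon^{1/3}$ in every $L^q$.

## 4. Examples

### 4.1. Two drifts with the same marginals

We use the clock of Subsection 3.2. Let $\mu_*$ correspond to $z\equiv K/2$. There is $k>0$ such that every measurable process $\mu$ independent of $B$, with $|\mu-\mu_*|\le2k$, corresponds to a drift $z\in\mathcal Z$ with values in $[K/4,3K/4]$.

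Let $0<4\delta\le\ell\le T$. Let $\psi$ be smooth, with $0\le\psi\le1$, $|\psi'|\le2/\ell$ and $\psi=0$ on $[0,T/2]$. For $\Theta$ uniform on $[0,2\pi]$ and independent of $B$, set

$$h_0(t)=k\delta\,\psi(t)\sin\Theta,\qquad h_1(t)=k\delta\,\psi(t)\sin(\Theta+t/\delta),\qquad\mu_i=\mu_*+h_i' .$$

These define positive drifts $z_0,z_1\in\mathcal Z$ with the same mean. For each $t$, the variables $h_0(t)$ and $h_1(t)$ have the same law, so $Z_0$ and $Z_1$ have the same marginals. Their common cost is comparable to $\delta^2\int\psi^2$.

Since $|\psi(u)-\psi(s)|\le\min\{1,2|u-s|/\ell\}$, for every value of $\Theta$ we have

$$N_{h_i}(u)+Q_{h_i}(u)\le C\delta^2\ell^{-1/2}\qquad\text{if }i=0,\text{ or if }i=1\text{ and }\psi(u)=0.\tag{13}$$

On the other hand, if $\psi=1$ on $[u-\delta,u]$, then

$$\mathbb EQ_{h_1}(u)\ge c\int_0^\delta\delta^2\sin^2\Big(\frac y{2\delta}\Big)y^{-3/2}dy\ge c\,\delta^{3/2}.\tag{14}$$

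Fix a smooth $\eta:\mathbb R\to[0,1]$, supported in $[0,3]$ and equal to $1$ on $[1,2]$, with $|\eta'|\le2$.

### 4.2. A single burst as drift

Let $\ell\le T/6$, $\psi(t)=\eta((t-T/2)/\ell)$ and $t_1=T/2+2\ell$. Estimate (14) holds on $[t_1-3\ell/4,t_1]$. Hence $\mathcal E_{z_1}\ge c\,\delta^{3/2}\ell^{1/2}$ on $[t_1-\ell/2,t_1]$.

The function $\Gamma_{z_0}$ vanishes before $T/2$. So does $\mathcal E_{z_0}$, and (13) gives $\mathcal E_{z_0}\le C\delta^2$ on $[T/2,t_1]$.

Since $G_{z_1}-G_{z_0}=\Delta_{z_1}-\Delta_{z_0}$, Theorem 3.1(ii) on $(0,t_1)$ yields

$$\|G_{z_1}-G_{z_0}\|_q\ge\ell^{1/q}\delta^{3/2}\big(c\,\ell^{1/2}-C\delta^{1/2}\big).$$

For a large constant $\nu$ and all $\ell\ge\nu\delta$, the right side is at least $c\,\delta^{3/2}\ell^{1/2+1/q}$. The cost is comparable to $\delta^2\ell$. We make two choices, each with cost at most $\varepsilon$.

- A long burst, with $\ell=T/6$ and $\delta\asymp\varepsilon^{1/2}$, gives the lower bound $c\,\varepsilon^{3/4}$.
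- A short burst, with $\ell=\nu\delta$ and $\delta\asymp\varepsilon^{1/3}$, gives $c\,\varepsilon^{2/3+1/(3q)}$.

This proves Theorem 3.2(ii) for $q\in[1,\infty]$.

### 4.3. A train of bursts as drift

For a positive integer $m$, let $\ell=T/(20m)$ and $s_j=T/2+10j\ell$ for $0\le j<m$. Put

$$\psi(t)=\sum_j\eta\Big(\frac{t-s_j}\ell\Big),\qquad\varphi(t)=\sum_j\eta\Big(\frac{t-s_j+3\ell}{3\ell}\Big).$$

Then $\varphi\in\mathcal C$, $0\le\varphi\le1$ and $|\varphi'|\le1/\ell$. Moreover $\varphi=1$ on $\mathcal B=\bigcup_j[s_j,s_j+3\ell]$, which contains the support of $\psi$. It vanishes on each gap $[s_j+6\ell,s_j+7\ell]$.

We may assume that $\mu_*$ is smooth, since the following bounds are uniform under its mollification. From $|\varphi(s)-\varphi(\tau)|\le\min\{1,(\tau-s)/\ell\}$, together with (3) and (6), we get

$$|v_\lambda|\le C\ell^{-1/2}\quad\text{on }[0,T].$$

For $s\in\mathcal B$, the difference $\varphi(s)-\varphi(\tau)$ is nonnegative, and it equals $1$ when $\tau$ lies in the next gap. By Lemma 3.3,

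$$v_\lambda\ge c\,\ell^{-1/2}\quad\text{on }\mathcal B.$$

Now apply (7) and (8). For $z_0$, estimate (13) gives $|\int\varphi\,d\Delta_{z_0}|\le C\delta^2/\ell$. For $z_1$, the same bound holds for the contribution from outside $\mathcal B$. On $\mathcal B$ we have

$$v_\lambda H_\lambda\ge\ell^{-1/2}\big(c\,Q_{h_1}-C\delta^2\big),$$

and (14) holds on a subset of $\mathcal B$ of measure at least $3T/80$. Therefore

$$\|G_{z_1}-G_{z_0}\|_{\rm TV}\ge\int\varphi\,d(\Delta_{z_1}-\Delta_{z_0})\ge c\,\delta^{3/2}\ell^{-1/2}-C\delta^2/\ell .$$

With $\delta=\ell/\nu$ for a large constant $\nu$, the right side is at least $c\,\delta$. The cost is comparable to $\delta^2$. Taking $m\asymp\varepsilon^{-1/2}$ completes the proof of Theorem 3.2. $\square$

### 4.4. An unbounded process as drift

The constants in Theorem 3.1 cannot be independent of $K$. For instance, let $z$ be constant in time, equal to each of $\pm w^{-1/2}$ with probability $w$, and zero otherwise. Then $\mathcal E_z$ is nonzero and independent of $w$, while $\|\Delta_z\|_\infty\le2w$.

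Small unbounded fluctuations can nevertheless be treated by truncation. We use the original clock from now on.

**Proposition 4.1.** *Let $f$ be bounded and deterministic. Let $\zeta$ be a centered measurable process, independent of $W$ and not almost everywhere zero, with $\zeta^*=\|\zeta\|_\infty\in L^2(\mathbb P)$. For $q\in[1,\infty]$ and small $\lambda>0$,*

$$\|G_{f+\lambda\zeta}-G_f\|_q\asymp\lambda^2,$$

*with constants that also depend on $f$ and $\zeta$.*

*Proof.* Take $K=\|f\|_\infty+1$ and set

$$\zeta_\lambda=\zeta\,\mathbf 1_{\{\lambda\zeta^*\le1\}},\qquad o_\lambda=\mathbb E[(\zeta^*)^2;\ \lambda\zeta^*>1]\to0 .$$

Replacing $\zeta$ by $\zeta_\lambda$ changes the distribution function by at most $\mathbb P(\lambda\zeta^*>1)\le\lambda^2o_\lambda$. Also $\lambda|\mathbb E\zeta_\lambda|\le\lambda^2o_\lambda$. By (12), uniformly on $[0,T]$,

$$G_{f+\lambda\zeta}-G_f=\Delta_{f+\lambda\zeta_\lambda}+o(\lambda^2).$$

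By Theorem 3.1, the norm of the first term on the right is comparable to $\lambda^2\|\mathcal E_{\zeta_\lambda}\|_q$. Finally $\Gamma_{\zeta_\lambda}\to\Gamma_\zeta$ pointwise and boundedly, so $\mathcal E_{\zeta_\lambda}\to\mathcal E_\zeta\not\equiv0$ uniformly. $\square$

This covers small multiples of the centered Poisson, compound Poisson (with square-integrable jumps), Brownian and Ornstein-Uhlenbeck drifts of [1, Section 4].

## 5. The firing time of a neuron in a network

Consider the model of [1, Section 5], with the weights normalized by the number $M$ of presynaptic neurons. Thus $a\equiv-\theta$ and

$$z_M(t)=\frac1M\sum_{i=1}^M\beta_i\,e^{-\lambda(t-\mathcal T_i)}\mathbf 1_{\{t\ge\mathcal T_i\}},\qquad\theta,\lambda>0 .$$

Suppose that the pairs $(\beta_i,\mathcal T_i)$ are i.i.d. and independent of $W$, and that $|\beta_i|\le K$. Suppose also that the single-neuron input $z_1$ is not deterministic as an element of $L^1(0,T)$.

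Variances add, so $\mathcal E_{z_M}=\mathcal E_{z_1}/M$. Theorem 3.1 gives, for all $M\ge1$ and $q\in[1,\infty]$,

$$\frac cM\|\mathcal E_{z_1}\|_q\le\|\Delta_{z_M}\|_q\le\frac CM\|\mathcal E_{z_1}\|_q .$$

The firing-time error therefore has exact order $1/M$, although the root mean square distance between the potentials has order $M^{-1/2}$. On an initial interval that does not depend on $M$, the approximation never overestimates the probability that the neuron has fired.

## 6. Concluding remarks

For bounded drifts independent of the noise, the quadratic cost has the best worst-case order for first passage laws among all costs of the form (2). The loss from $\varepsilon$ to $\varepsilon^{\gamma(q)}$ comes from rapid oscillations. These enter the increments in $\Gamma_z$, but need not be visible in the marginals.

It is well known that marginals do not determine hitting laws; compare the mimicking theorem of [13] with its extension to running maxima in [14]. Averaging a second order shape expansion is also an established technique for elliptic problems on random domains [15]. The contributions here are the lower estimate valid for every bounded drift and the exact size of the obstruction for marginal rules.

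Theorem 3.2(ii) places no restriction on approximations that use joint laws at several times. We have not treated drifts that depend on $W$, or determined how the constants grow with $K$ and $T$.
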